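# Cloud Reservations with a Joint Violation Guarantee: Optimal Regret and the Price of Determinism

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud job stalls as soon as any one of its resources runs short. We ask what it costs to bound the frequency of this joint event, instead of protecting each of $I$ resources separately. Demands are adversarial, and the benchmark is the cheapest static reservation that meets the violation budget in every window of $K$ slots. The answer depends on whether the operator may randomize. For every $I\ge2$, the optimal regret of deterministic policies over $T$ slots is $\Theta(K^{1/I}T^{1-1/I})$. With randomization it is $O(K+I\sqrt K\log T)$, which is optimal for $K\ge(I\log T)^2$. The latter bound follows from a general result. For $N$ reservations with known costs and arbitrary violation functions, the optimal regret is $\Theta(K+\sqrt K\log N)$, independently of the horizon. Our policies need no convexity, and their expected violations never exceed the budget.**

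## I. Introduction

An operator who reserves cloud resources ahead of demand must balance the bill against the risk of shortage. Liakopoulos, Paschos and Spyropoulos [1] formulated this as an online learning problem and introduced a benchmark that meets its violation budget in every window of $K$ slots. Their policy THOR gives each resource its own budget, queue and gradient step.

A user experiences a different event. A slot is lost if CPU is short, or memory, or both. We therefore ask: *what is the optimal regret when a single budget $\epsilon$ covers all slots in which some resource is short?*

Dividing the budget among the resources does not answer this. Suppose that $I$ equally priced resources jump together to full capacity with probability $\epsilon$, and are otherwise idle. Reserving nothing meets the joint guarantee. Separate budgets with $\sum_i\epsilon_i\le\epsilon$ force resource $i$ to be fully reserved in a fraction $1-\epsilon_i/\epsilon$ of the slots. This costs at least $1-1/I$ times the price of the whole cluster. The resources must be treated together, under a constraint that is neither separable nor convex.

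### A. Prior Work

Adversarial costs and adversarial time-average constraints together rule out sublinear regret [2]. Positive results restrict the benchmark, most often by requiring feasibility in every slot [3], [4]. For $K=T^{1-\beta}$, THOR has regret $O(T^{1-\beta/2})$ and exceeds its separate, convexified budgets by $O(T^{1-\beta/4})$ [1]. For general convex problems, [5] obtains regret $O(KT/V+\sqrt T)$ and excess $O(\sqrt{VT})$, with $V$ a parameter.

The closest results concern finite action sets. Sid-Ali et al. [6] randomize over reservation vectors and bound the regret against the $K$ benchmark and the excess violation. Braverman et al. [7] respect the budget exactly, with regret of order $\sqrt{KT}+N\sqrt T$ up to logarithms when rewards are bounded by a multiple of consumption. These bounds grow polynomially with $T$. The settings of [5], [7] allow adversarial objectives, for which a $\sqrt T$ term is unavoidable. We exploit the fact that, as in [1], prices are known. For prediction intervals with a single window $K=T$, Srinivas [8] characterizes the multiplicative losses that arise instead.

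We use halving and exponential weights [9], and drift plus penalty [10]. Lemma 1 is a potential-based forecaster [9]. It is related to quantile regret [11] and to learners that stay close to a baseline while competing with the best expert [12], [13]. The lower bound of Theorem 2 adapts the one-bit-per-phase construction of [14] to sliding windows.

### B. Our Contribution

- We give a feasible randomized policy with regret $O((K+\sqrt K\ln N)/\epsilon)$ on any menu of $N$ reservations, at every horizon. For fixed $\epsilon$ we prove a matching lower bound.
- For joint violations this gives regret $O((K+I\sqrt K\ln(2T/K))/\epsilon)$.
- We show that the optimal deterministic regret is $\Theta(K^{1/I}T^{1-1/I})$. The lower bound also covers policies that exceed the budget. In particular, for $I\ge5$ no deterministic policy can reproduce THOR's two rates under a joint guarantee.

## II. System Model

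**Requests.** There are $T$ slots. The demand $\lambda^t$ lies in $[0,1]^I$, where $1$ is full capacity. An adversary who knows the policy fixes the law of each $\lambda^t$ in advance. The *joint violation function* is
$$F_t(x)=\mathbb P(\lambda_i^t>x_i\text{ for some }i).$$
It is nonincreasing and vanishes at $\mathbf 1=(1,\dots,1)$. A plain sequence of demand vectors is the special case in which every $F_t$ is an indicator.

**Reservations.** In slot $t$ the policy knows $F_1,\dots,F_{t-1}$ and draws $x^t\in[0,1]^I$ from a distribution $p_t$. The policy is *deterministic* if every $p_t$ is a point mass. It pays $C(x^t)=\sum_ic_ix_i^t$, where $c_i\ge0$ and $\sum_ic_i=1$.

**Violation guarantee.** Fix $\epsilon\in(0,1/2]$. A policy is *feasible* if, against every adversary,
$$\sum_{s=1}^t\mathbb E F_s(x^s)\le\epsilon t\qquad\text{for all }t\le T.\tag{1}$$

**Regret.** For $K\le T$, the benchmark $x^*$ is a cheapest reservation satisfying
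$$\sum_{s=t}^{t+K-1}F_s(x^*)\le\epsilon K,\qquad t=1,\dots,T-K+1.\tag{2}$$
The regret is $R_T=\sum_t\mathbb E\,C(x^t)-T\,C(x^*)$.

### A. Finite Menus

A *menu* is a set of $N\ge2$ reservations with known costs in $[0,1]$. The functions $F_t$ may take arbitrary values in $[0,1]$, except that one known *safe* reservation always has value $0$. Feasibility and regret are defined as above. A grid in $[0,1]^I$ that contains $\mathbf 1$ is an example.

## III. Queue Assisted Randomized Reservations

We divide time into blocks $b=1,2,\dots$ of $K$ slots. The policy for menus has three parts: *(i)* a distribution on the reservations that could still be the benchmark, *(ii)* a learner that adjusts this distribution inside a block, and *(iii)* a queue that prices violations. Throughout, we write
$$c(x)=\epsilon C(x),\qquad \sigma=8\sqrt K,\qquad \tau=105\sigma,\qquad H=\tau(\ln N+\sqrt K+1).$$

### A. Viable Reservations

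Let $A_b$ contain the reservations whose violations sum to at most $\epsilon K$ in each block before $b$. These sets decrease and contain $x^*$. Define
$$L_b=\min_{A_b}c,\qquad q_b(x)\propto e^{-bKc(x)/\tau}\ \text{ on }A_b,\qquad \mu_b=\mathbb E_{q_b}c,$$
and the shortlist
$$S_b=\{x\in A_b:\ K(c(x)-L_b)\le H/b\}.$$

### B. Learning Inside a Block

Following $q_b$ for a whole block can lose order $K$ violations when half of its mass is eliminated. Exponential weights reduces this to order $\sqrt K$, but may lose that much in every block. We need a learner that also loses nothing when no reservation is eliminated. Let
$$\varphi(y)=\begin{cases}e^{y+1}-2,&y\le-1,\\ y,&|y|\le1,\\ e^{y-1},&y\ge1,\end{cases}\qquad\qquad \psi=\min\{\varphi,2\varphi\}.$$
The function $\varphi$ is increasing, convex and continuously differentiable. Hence $\psi$ is increasing, and
$$\psi(y)>-4,\qquad \psi(y)\ge\min\{y,2y\},\qquad \psi(y)\ge e^{y-1}-5.\tag{3}$$
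Put $\kappa=1/(4K)$. Let $g_j(y)=(1+\kappa)^{-j}$ for $y\ge0$ and $g_j(y)=(1-\kappa)^{-j}$ for $y<0$.

**Definition 1** (Block Learner)**.** *Given weights $w(x)>0$ on a finite set, start from $y_0\equiv0$. In step $j=1,\dots,K$, use*
$$p_j(x)\propto w(x)\,g_j(y_{j-1}(x))\,\varphi'(y_{j-1}(x)).$$
*After observing losses $\ell_j(x)\in[0,4]$, set $y_j(x)=y_{j-1}(x)+(\mathbb E_{p_j}\ell_j-\ell_j(x))/\sigma$.*

**Lemma 1** (Balance of Regrets)**.** *For every loss sequence, $\sum_xw(x)\psi(y_K(x))\le0$.*

*Proof.* For $|z|\le1/2$ we have
$$\varphi(y+z)\le\varphi(y)+\varphi'(y)z+z^2|\varphi(y)|.\tag{4}$$
To see this, bound $\varphi''$ on $(y-\frac12,y+\frac12)$. It is zero if $|y|\le\frac12$. It is at most $e^{y-1/2}\le2\varphi(y)$ if $y>\frac12$, and at most $1\le2|\varphi(y)|$ if $y<-\frac12$.

Let $h_j=g_j\varphi$, which is the minimum of $(1+\kappa)^{-j}\varphi$ and $(1-\kappa)^{-j}\varphi$. Every increment $z$ of $y_j(x)$ has $z^2\le\kappa$. By (4),
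$$h_j(y+z)\le g_j(y)\varphi(y+z)\le h_{j-1}(y)+g_j(y)\varphi'(y)z.$$
When we sum with weights $w$, the last terms cancel by the choice of $p_j$. Thus $\sum_xw(x)h_K(y_K(x))\le0$. The ratio of the two values of $g_K$ is at most $\frac43e^{1/4}<2$, so $(1+\kappa)^Kh_K\ge\psi$. □

### C. Budget Queue

Let $X_b=\sum_{t\in\text{block }b}\mathbb E_{p_t}F_t-\epsilon K$ be the excess violation of block $b$. Define
$$Q_1=H,\qquad Q_{b+1}=Q_b-X_b.$$
Then $Q_b-H$ is the unused budget. Our Lyapunov function is $\Phi(Q)=9H^2/Q$, and the price of a violation is $\pi_b=-\Phi'(Q_b)=(3H/Q_b)^2$. The curvature of $\Phi$ vanishes faster than its slope, which will make the second-order drift summable over an infinite horizon.

### D. Online Reservation Policy

> **Viable Set Sampling (VSS).** In block $b$:
>
> 1. If $Q_b<2H$, use the safe reservation throughout (a *safe block*).
> 2. Otherwise, run the block learner on $S_b$ with losses $c(x)+\pi_bF_t(x)$ (a *learning block*). Use the weights $w(x)=2q_b(x)$ if $c(x)\le\mu_b$, and $w(x)=q_b(x)$ otherwise.
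> 3. Compute $A_{b+1}$ and $Q_{b+1}$.

In a learning block $\pi_b\le9/4$, so the losses lie in $[0,4]$. The policy does not use $T$.

## IV. Performance Analysis

We first bound the total movement of the distributions $q_b$. We then charge the cost and the queue drift of each block to this movement. Let $n=\lfloor T/K\rfloor$, let $P_b$ be the expected total of $c(x^t)$ over block $b$, and let $D_b=\mathrm{KL}(q_{b+1}\|q_b)$.

### A. Movement of the Distributions

**Lemma 2.** *For every $b$,*
$$q_b(A_b\setminus S_b)\le e^{-\sqrt K-1},\qquad K(\mu_b-L_b)\le H/b,\qquad q_b(A_b\setminus A_{b+1})\le D_b.\tag{5}$$
*Moreover,*
$$\sum_{b=1}^n(K\mu_{b+1}+\tau D_b)\le Tc(x^*)+K+\tau\ln N.\tag{6}$$

*Proof.* Comparison with a cheapest member of $A_b$ gives $q_b(x)\le e^{-bK(c(x)-L_b)/\tau}$. Summing outside $S_b$ gives the first bound. Taking logarithms and averaging gives the second, because the entropy of $q_b$ is at most $\ln N$. The third follows from $D_b\ge-\ln q_b(A_{b+1})$.

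Let $\Psi_b=-\tau\ln\sum_{x\in A_b}e^{-bKc(x)/\tau}$. By the definition of $D_b$, we have $K\mu_{b+1}+\tau D_b=\Psi_{b+1}-\Psi_b$. Finally, $\Psi_1\ge-\tau\ln N$ and $\Psi_{n+1}\le(n+1)Kc(x^*)$. □

### B. Drift Plus Penalty in One Block

Call block $b$ *early* if $b\le H/\sigma$, and *late* otherwise. Put $\nu_b=\mu_{b+1}$ for early blocks and $\nu_b=\mu_b$ for late ones. Define
$$r_b=K(L_{b+1}-L_b)+21\sigma D_b+4\sigma\,\mathbb 1\{b\text{ early}\}.$$
By (5),
$$KL_b\le K\nu_b\le KL_b+H/b+r_b.\tag{7}$$

**Lemma 3** (Priced Cost)**.** *In a learning block, $J_b:=P_b+\pi_bX_b\le K\nu_b+r_b$.*

*Proof.* For $x\in A_b$, let $\sigma y(x)$ be the learner's total loss in the block minus that of $x$. On $S_b$, this $y$ is the $y_K$ of Lemma 1. A reservation that remains viable has violation sum at most $\epsilon K$, so
$$\sigma y(x)\ge J_b-Kc(x),\qquad x\in A_{b+1}.\tag{8}$$

Lemma 1 and (3) give $\sum_{S_b}q_be^{y}\le5e\sum_{S_b}w\le10e$. Outside $S_b$ we have $y\le4K/\sigma=\sqrt K/2$, so by (5) those reservations add at most $1$. Hence $\ln\mathbb E_{q_b}e^y\le4$. Jensen's inequality gives $\mathbb E_{q_{b+1}}y\le D_b+4$, and with (8),
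$$J_b\le K\mu_{b+1}+\sigma(D_b+4).\tag{9}$$
This settles early blocks.

For a late block, (5) gives $K\mu_{b+1}\le K\mu_b+K(L_{b+1}-L_b)+\sigma$. If $D_b>1/4$, then $D_b+5\le21D_b$, and (9) again suffices.

It remains to treat a late block with $D_b\le1/4$. Let $s=(J_b-K\mu_b)/\sigma$, which we may assume positive, and let $d(x)=K(\mu_b-c(x))/\sigma$. By (5), $d\le1$ on $A_b$. The weights were chosen so that $w\min\{d,2d\}=2q_bd$. From (3) and (8),
$$w\psi(y)\ge q_b\,(s+2d)\quad\text{on }S_b\cap A_{b+1},$$
$$w\psi(y)\ge-8q_b\ge q_b\,(2d-10)\quad\text{on }S_b\setminus A_{b+1}.$$
Also $\sum_{S_b}q_bd\ge0$, since $d$ has mean zero on $A_b$ and $S_b$ consists of the cheapest members of $A_b$. Lemma 1 now yields
$$s\,q_b(S_b\cap A_{b+1})\le10\,q_b(A_b\setminus A_{b+1})\le10D_b.$$
The mass on the left is at least $1-e^{-2}-\frac14>\frac12$. Therefore $s\le20D_b$. □

**Lemma 4** (Drift Plus Penalty)**.** *In every complete block, $\Delta_b=\Phi(Q_{b+1})-\Phi(Q_b)$ satisfies*
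$$P_b+\Delta_b\le K\nu_b+5r_b+H(2/b)^{3/2}.$$

*Proof.* In a safe block the queue rises by $\epsilon K$ and stays below $3H$, where $\Phi'\le-1$. Thus $P_b+\Delta_b\le0$.

In a learning block $|X_b|\le H\le Q_b/2$, and $KL_b\le P_b\le KL_b+H/b$. Dropping the index $b$ from $\pi$, $X$ and $Q$, we have
$$\Delta_b=\pi X\frac{Q}{Q-X}=\pi X+\frac{\pi X^2}{Q-X}.$$
Since $1/Q=\sqrt\pi/(3H)$, the last term is at most $\min\{|\pi X|,\ |\pi X|^{3/2}/\sqrt H\}$. There are three cases.

- If $|\pi X|\le2H/b$, the last term is at most $H(2/b)^{3/2}$, and Lemma 3 finishes the proof.
- If $\pi X<-2H/b$, then $\Delta_b\le\frac23\pi X<-H/b$. Hence $P_b+\Delta_b\le KL_b\le K\nu_b$.
- If $\pi X>2H/b$, Lemma 3 and (7) give $\pi X\le H/b+2r_b$, so $\pi X\le4r_b$. Hence $P_b+\Delta_b\le J_b+4r_b\le K\nu_b+5r_b$. □

### C. VSS is Feasible and has Bounded Regret

**Theorem 1** (Upper Bound for Menus)**.** *VSS is feasible, and for every $T\ge K$,*
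$$R_T\le\frac{38H}{\epsilon}=O\!\left(\frac{K+\sqrt K\ln N}{\epsilon}\right).$$

*Proof.* A learning block begins with at least $H\ge K$ units of unused budget and spends at most one unit per slot. Safe blocks spend nothing. This proves (1).

We sum Lemma 4 over $b\le n$, using
$$\sum_b\Delta_b\ge-9H,\qquad \sum_b\nu_b\le1+\sum_b\mu_{b+1},\qquad 5\sum_br_b\le5K+\tau\sum_bD_b+20H,$$
and $\sum_b(2/b)^{3/2}<8$. An incomplete last block costs at most $K$. By (6),
$$\epsilon R_T\le37H+8K+\tau\ln N\le38H.\qquad\square$$

### D. A Matching Lower Bound

**Theorem 2** (Lower Bound for Randomized Policies)**.**

*(a) In the joint model, every feasible policy has regret at least $\frac12\lfloor K/2\rfloor$ against some adversary.*

*(b) For $N\ge3$ and $T\ge K(1+\log_2N)$, there is a menu on which every feasible policy has worst-case regret $\Omega(K+\sqrt K\ln N)$, with an absolute constant.*

*Proof.* (a) In each of the first $\lfloor K/2\rfloor$ slots, the demand is $\mathbf 1$ with probability $2\epsilon$ and zero otherwise. Later demands are zero. Then $x^*=0$, while (1) forces the policy to reserve $\mathbf 1$ in at least half of those slots, in expectation.

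(b) The safe reservation costs $1$ and all others cost $0$. The argument of (a) gives the bound $\frac12\lfloor K/2\rfloor$ here as well. Let $m=\lfloor\log_2(N-1)\rfloor$ and label the free reservations by strings $x\in\{\pm1\}^m$, using every string. We draw a random sequence for which some string always satisfies (2). The regret is then the expected number of safe slots.

Suppose $K\ge16$, and let $h=\lfloor\sqrt K/4\rfloor$. For the first $2h^2m+K$ slots set
$$F_t(x)=\epsilon-\frac{\epsilon h}{K}+\frac\epsilon2\,f_t(x),$$
and afterwards set $F_t(x)=\epsilon$. The sequence begins with $m$ phases of $2h^2$ slots each, and $f_t=0$ after them.

In the first half of phase $j$, let $f_t(x)=x_j\xi_t$. The $\xi_t$ are independent fair signs until their sum within the phase reaches $\pm h$, and are zero from then on. Let $\Xi_j$ be their total. In the second half, let $f_t(x)=|\Xi_j|/h^2$.

Consider a string with $x_j\Xi_j=-|\Xi_j|$ for all $j$. Its partial sums of $f_t$ stay in $[-h,h]$ and return to zero after each phase. Every window that meets a phase lies in the first $2h^2m+K$ slots. This string therefore satisfies (2).

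By Kolmogorov's inequality, the walk has stopped by step $k$ with probability at most $k/h^2$. Its expected duration, which equals $\mathbb E\,\Xi_j^2$, is thus at least $h^2/2$. Since $|\Xi_j|\le h$, we get $\mathbb E|\Xi_j|\ge h/2$.

Given the past, all strings have the same expected value of $F_t$, and it is at most $3\epsilon/2$. In expectation, the sum of these values exceeds $\epsilon T$ by at least
$$\frac{\epsilon hm}{4}-\frac{\epsilon h}{K}(2h^2m+K)\ge\epsilon h\Big(\frac m8-1\Big).$$
A feasible policy therefore uses at least $\frac23h(m/8-1)$ safe slots on average, and hence on some sequence.

If $K<16$, set $F_t(x)=\epsilon+\frac\epsilon2\mathbb 1\{x_t\ne\xi_t\}$ for $t\le m$, with independent fair signs $\xi_t$, and $F_t(x)=\epsilon$ afterwards. The same argument gives $m/6$ safe slots. Taking the largest of these bounds proves (b). □

## V. The Price of Determinism

We return to the joint model with $I\ge2$. We say that $x$ *covers* $z$ if $x\ge z$ in every coordinate.

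### A. A Deterministic Policy

**Theorem 3** (Deterministic Upper Bound)**.** *There is a feasible deterministic policy with*
$$R_T\le21\,(K/\epsilon)^{1/I}\,T^{1-1/I}+5K/\epsilon.$$

*Proof.* Epoch $k$ consists of the blocks $2^k\le b<2^{k+1}$ and has resolution $M_k=\lfloor(\epsilon2^k)^{1/I}\rfloor$. The policy keeps a level $L$, initially $0$, and a list of reservations.

To build the list, take each point of $\{1/M_k,2/M_k,\dots,1\}^{I-1}$. Append the largest last coordinate in $[0,1]$ that keeps the cost at most $L+2/M_k$, if there is one. The list has at most $M_k^{I-1}$ entries. By rounding up, every reservation of cost at most $L+1/M_k$ is covered by an entry.

The policy reserves $\mathbf 1$ for a block if $M_k=0$ or if its unused budget is below $K$. This ensures feasibility. Otherwise it reserves the first entry, and deletes that entry if the violations in the block sum to more than $\epsilon K$. When the list is empty, the policy raises $L$ by $1/M_k$. It builds a new list after each raise and at the start of each epoch. A deleted entry cannot cover $x^*$, so $L\le C(x^*)$ at all times.

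Let $m_k$ be the number of raises in epoch $k$, and let $f$ be the total number of deletions. Sums below run over the epochs with $M_k\ge1$. Since $M_k^I\le\epsilon2^k$,
$$f/\epsilon\le\sum_k(m_k+1)2^k/M_k.$$
At most $2/\epsilon$ blocks have $M_k=0$. The unused budget gains $\epsilon K$ in each block at $\mathbf 1$. It falls only in blocks with a deletion, and then by at most $K$. So at most $(f+2)/\epsilon$ further blocks reserve $\mathbf 1$.

Every remaining complete block costs at most $K(L+2/M_k)$. A raise in epoch $k$ does not affect the first $2^k$ blocks. The levels of the $n$ complete blocks therefore sum to at most $nC(x^*)-\sum_km_k2^k/M_k$. The terms in $m_k$ cancel, leaving
$$R_T\le3K\sum_k2^k/M_k+4K/\epsilon+K.$$
Finally, $M_k\ge\frac12(\epsilon2^k)^{1/I}$ and $I\ge2$ bound the sum by $7\epsilon^{-1/I}n^{1-1/I}$. □

### B. No Deterministic Policy Does Better

An adversary who can predict $x^t$ can place the demand just above it in any one coordinate. Each of these $I$ demands defeats the policy, while a reservation that $x^t$ does not cover withstands at least one of them. We use this margin to charge the policy order $K$ violations for each candidate that it rules out.

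**Theorem 4** (Deterministic Lower Bound)**.** *Let $c_i=1/I$ and $T\ge2K$. There is a constant $a_I>0$, depending only on $I$, such that for every deterministic policy, feasible or not, some adversary achieves*
$$R_T+\frac{V_T}{3I\epsilon}\ge a_IK^{1/I}T^{1-1/I},\qquad\text{where }V_T=\sum_tF_t(x^t)-\epsilon T.$$

*Proof.* The adversary can simulate the policy, so we may choose $F_t$ after seeing $x^t$. Set
$$\gamma=\frac1{2I},\quad \pi=\frac1{3I\epsilon},\quad \Lambda=\frac1{12I^2},\quad M=\lfloor(T/K)^{1/I}\rfloor,\quad \delta=\frac\Lambda M.$$

*Targets.* Let $Z$ be the set of reservations of cost $\Lambda$ whose coordinates are multiples of $I\delta$. Then
$$|Z|=\binom{M+I-1}{I-1}\ge1+\frac{M^{I-1}}{(I-1)!}.$$
Call a slot *cheap* if $C(x^t)<\Lambda+\delta$, and *expensive* otherwise. In a cheap slot, $x^t$ covers at most one target and all its coordinates are below $1$.

*One slot.* Let $e_i$ be the $i$th unit vector. A *probe of mass $v$* is the demand that equals $(x_i^t+\zeta)e_i$ with probability $v/I$ for each $i$, and is zero otherwise. We take $\zeta>0$ so small that $x_i^t+\zeta\le1$ and no target has $x_i^t<z_i<x_i^t+\zeta$. Then $F_t(x^t)=v$. Every target has $F_t(z)\le v$, and every uncovered target has $F_t(z)\le(1-2\gamma)v$.

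Given a cap $u_t\in[\epsilon/2,3\epsilon/2]$, the adversary responds as follows.

1. If some coordinate of $x^t$ equals $1$, the demand is zero.
2. Otherwise, if $x^t$ covers no target, it uses a probe of mass $(1+\gamma)u_t<1$.
3. Otherwise, it uses a probe of mass $u_t$.

In all cases, every target has $F_t(z)\le u_t$ and every uncovered target has $F_t(z)\le(1-\gamma)u_t$. Moreover,
$$G_t:=C(x^t)-\Lambda+\pi\big(F_t(x^t)-u_t\big)\ge\delta\,\mathbb 1\{t\text{ expensive}\}.$$
Indeed, in case 1 we have $G_t\ge\frac1{2I}-\Lambda\ge\delta$. In case 2, $\pi\gamma u_t\ge\Lambda$ gives $G_t\ge C(x^t)$. In case 3, $G_t=C(x^t)-\Lambda\ge0$. Provided that some target satisfies (2),
$$R_T+\pi V_T\ge\sum_tG_t+\pi\sum_t(u_t-\epsilon).\tag{10}$$

*The caps for $K\ge16I$.* Let $k=\lfloor K/2\rfloor$ and $k'=\lfloor\gamma k/4\rfloor\ge K/(48I)$. Time is divided into cycles, each with up to three parts.

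- First come $k$ *high* slots, with cap $3\epsilon/2$.
- If at least half of them were cheap, and fewer than $|Z|-1$ earlier cycles were extended, the cycle is *extended* by $k'$ more high slots.
- Last come $K-k$ *low* slots, with cap $\epsilon-\epsilon k/(2(K-k))$.

The caps of an unextended cycle sum to exactly $\epsilon K$.

*A target survives.* In an extended cycle, consider the cheap slots among the first $k$. At most one target is covered in more than half of them. Every other target is uncovered in at least $k/4$ high slots. Its violations over the whole high run therefore sum to at most
$$\tfrac{3\epsilon}2\,(k+k'-\gamma k/4)\le\tfrac{3\epsilon}2\,k.$$
There are at most $|Z|-1$ extensions, so some target $z$ obeys this bound on every high run.

A window with at most $k$ high slots satisfies (2) for $z$ because of the caps. A window with more high slots has fewer than $K-k$ low slots, so it meets only one high run. It satisfies (2) by the last display. Hence (10) applies.

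*Counting.* Every cycle, including an incomplete last one, contributes a nonnegative amount to the right side of (10). A complete extended cycle contributes at least $\pi\epsilon k'/2=k'/(6I)$. If there are $|Z|-1$ such cycles, the total is $\Omega_I(KM^{I-1})$.

Otherwise, every complete cycle is extended or has more than $k/2$ expensive slots. It then contributes at least $\min\{k'/(6I),\delta k/2\}$. There are at least $T/(4K)$ complete cycles, so the total is $\Omega_I(T/M)$. Both totals are $\Omega_I(K^{1/I}T^{1-1/I})$.

*The case $K<16I$.* Take $u_t=\epsilon$ throughout. In the first $|Z|-1$ cheap slots, replace the response above by a probe of mass $(1+\gamma)\epsilon$. Each such probe gives $F_t(z)>\epsilon$ for at most one target, so some target satisfies (2). Each also gives $G_t\ge\pi\gamma\epsilon-\Lambda=\Lambda$. By (10),
$$R_T+\pi V_T\ge\min\{(|Z|-1)\Lambda,\ T\delta\}=\Omega_I(K^{1/I}T^{1-1/I}).\qquad\square$$

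For long windows, the lower bound does not need random demands.

**Corollary 1** (Plain Demand Sequences)**.** *Let $c_i=1/I$. There is $A=A(I,\epsilon)$ such that, if $A\,T^{2/(I+2)}\ln T\le K\le T/2$, every deterministic policy that is feasible on plain demand sequences has regret at least $\frac12a_IK^{1/I}T^{1-1/I}$ on one of them.*

*Proof.* Let $\rho=\sqrt{I\ln T/K}$, which is at most $\epsilon/2$ for large $A$. Run the construction with $\epsilon-\rho$ in place of $\epsilon$. Draw each demand from the constructed law and show the policy only the draw. The argument for Theorem 4 holds on every realization.

By the Azuma–Hoeffding inequality, the violation count of a given target in a given window exceeds $\sum F_t(z)$ by more than $\rho K$ with probability at most $T^{-2I}$. The same bound applies to the event that the policy's count falls below $\sum_tF_t(x^t)-\rho T$. Since $|Z|\le T^{I-1}$, some realization avoids all these events.

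On that realization the surviving target meets the budget $\epsilon K$ in every window. Feasibility gives $\sum_tF_t(x^t)-(\epsilon-\rho)T\le2\rho T$. The regret is therefore at least $a_IK^{1/I}T^{1-1/I}-4\rho T/(3I\epsilon)$. The assumption on $K$ gives $\rho T\le\sqrt{I/A}\,K^{1/I}T^{1-1/I}$, and the claim follows for large $A$. □

### C. The Two Optimal Rates

**Corollary 2** (Joint Violation Guarantee)**.** *Fix $I\ge2$ and $\epsilon$, let the prices be equal, and let $T\ge2K$. The minimax regret of feasible deterministic policies is $\Theta(K^{1/I}T^{1-1/I})$. Feasible randomized policies achieve*
$$R_T=O\!\left(\frac{K+I\sqrt K\ln(2T/K)}{\epsilon}\right),$$
*and their minimax regret is $\Theta(K)$ whenever $K\ge(I\ln T)^2$.*

*Proof.* The first claim combines Theorems 3 and 4. For the second, run VSS on the grid of mesh $1/\lceil T/K\rceil$. Rounding $x^*$ up to the grid preserves (2) and adds at most $K$ to its total cost. Apply Theorems 1 and 2(a). □

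For $K=T^{1-\beta}$ with $0<\beta<1$, the regime studied in [1], the optimal regret is thus $\Theta(T^{1-\beta})$ with randomization and $\Theta(T^{1-\beta/I})$ without it.

## VI. Conclusion

Under a joint violation guarantee, every added resource moves the regret of deterministic policies closer to linear. A randomized policy loses only the cost of a constant number of windows, once $K\ge(I\ln T)^2$, and on a finite menu its regret does not grow with time.

The results have some limits. As in [1], the guarantee (1) concerns expected violations, and our $\Omega(K)$ bound uses the fact that we impose it at every slot. We have not optimized the constants of VSS, which are large. The policy enumerates its menu, so its running time on a grid is exponential in $I$. Finally, Theorem 2(b) uses arbitrary violation functions, and we do not know whether the term $I\sqrt K\ln T$ is needed for joint violations when $K<(I\ln T)^2$.

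## References

[1] N. Liakopoulos, G. Paschos, and T. Spyropoulos, "No Regret in Cloud Resources Reservation with Violation Guarantees," *IEEE INFOCOM*, 2019.

[2] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online Learning with Sample Path Constraints," *Journal of Machine Learning Research*, 2009.

[3] M. J. Neely and H. Yu, "Online Convex Optimization with Time-Varying Constraints," arXiv:1702.04783, 2017.

[4] A. Sinha and R. Vaze, "Optimal Algorithms for Online Convex Optimization with Adversarial Constraints," *NeurIPS*, 2024.

[5] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, "Cautious Regret Minimization: Online Optimization with Long-Term Budget Constraints," *ICML*, 2019.

[6] A. Sid-Ali, I. Lambadaris, Y. Q. Zhao, G. Shaikhet, and S. Kheradmand, "Online Optimization for Randomized Network Resource Allocation with Long-Term Constraints," arXiv:2305.15558, 2023.

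[7] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, "A New Benchmark for Online Learning with Budget-Balancing Constraints," arXiv:2503.14796, 2025.

[8] V. Srinivas, "Online Conformal Prediction with Efficiency Guarantees," arXiv:2507.02496, 2025.

[9] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[10] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[11] K. Chaudhuri, Y. Freund, and D. Hsu, "A Parameter-Free Hedging Algorithm," *NIPS*, 2009.

[12] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, "Regret to the Best vs. Regret to the Average," *Machine Learning*, 2008.

[13] M. Kapralov and R. Panigrahy, "Prediction Strategies without Loss," *NIPS*, 2011.

[14] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic Online Learning," *COLT*, 2009.
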